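# How Much Does the Constraint Help the Stochastic Proximal Distance Algorithm?

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraints are imposed in statistics to replace the ambient dimension by something smaller, yet the known error bounds for the stochastic proximal distance algorithm gain nothing from them. We determine how far those bounds can be improved. For every convex cone and every noise distribution, we identify up to absolute constants the least error that any penalty schedule and any averaging of iterates can attain under squared loss. For $N$ Gaussian observations processed in $k$ mini-batches, it is $\sigma^2d_K(k)/N$, where $d_K(k)$ is the mean of the conic intrinsic volume distribution after tilting by $\sqrt k$. This effective dimension rises from the statistical dimension to the full dimension as the batches shrink. Under an $\ell_1$ constraint at low noise, an $s$-sparse signal therefore costs as much as a $ks$-sparse one, however the method is tuned. We also give two-sided bounds for general smooth losses and for linear regression.

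## 1 Introduction

Much of high-dimensional statistics rests on fitting a model under a structural constraint. Consider
$$\min_{\theta\in C}\;F(\theta)=\mathbb E f_t(\theta),$$
where $C\subset\mathbb R^p$ is closed and convex, and $f_1,f_2,\dots$ are i.i.d. convex losses, each computed on a mini-batch of size $b$. Batches may be resampled from a finite data set or arrive online. Jiang and Xu (2022) proposed the *stochastic proximal distance algorithm*
$$\theta_t=\operatorname*{arg\,min}_\theta\; f_t(\theta)+\frac{\rho_t}{2}\,|\theta-P_C(\theta_{t-1})|^2,\tag{1}$$
where $P_C$ is the projection onto $C$ and $|\cdot|$ is the Euclidean norm. Let $\theta_*$ be the solution, and write $\delta_k=\mathbb E|P_C(\theta_k)-\theta_*|^2$ and $G^2=\mathbb E|\nabla f_t(\theta_*)|^2<\infty$. For $\rho_k=\rho_1k^\gamma$ and curvature $\mu$, their Theorem 2 bounds $\delta_k$ with a leading term at least of order $G^2/(\mu\rho_k)$.

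Typically $G^2$ is proportional to $p$, so this is the guarantee one would have with no constraint. In contrast, constrained least squares on $N$ Gaussian observations has error at most $\sigma^2/N$ times the *statistical dimension* of the tangent cone $K$ of $C$ at $\theta_*$, which can be logarithmic in $p$. Since (1) projects at every step, one might expect a sharper analysis or a better schedule to recover this gain. Jiang and Xu name both other schedules and the role of the batch size as directions for improvement.

We show that only part of the gain can be recovered, and we determine which part. Let $v_0,\dots,v_p$ be the conic intrinsic volumes of $K$, and define
$$d_K(m)=\frac{\sum_j j\,v_j\,m^{j/2}}{\sum_j v_j\,m^{j/2}},\qquad m\ge1 .\tag{2}$$
Suppose $C=\theta_*+K$, the loss is squared error, and the algorithm makes one pass through $N=kb$ observations from $\mathcal N(\theta_*,\sigma^2I)$. Then
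$$\frac1{36}\min\Big\{\delta_0,\frac{\sigma^2d_K(k)}{N}\Big\}\;\le\;\inf\;\mathbb E|\hat\theta-\theta_*|^2\;\le\;7\min\Big\{\delta_0,\frac{\sigma^2d_K(k)}{N}\Big\},\tag{3}$$
where the infimum is over all deterministic schedules and all weighted averages $\hat\theta$ of the projected iterates. This holds for each individual cone and each $k$.

Section 2 reviews the background, and Section 3 introduces the quantity that governs the error. Section 4 states the main results. Section 5 evaluates them for shape, sparsity and rank structure, and Section 6 discusses their scope.

## 2 Background and Motivation

**Stochastic Proximal Methods.** The proximal distance algorithm minimizes a loss plus a squared distance penalty by majorization (Lange and Keys, 2015; Keys et al., 2019). Its stochastic form (1) is also an incremental proximal method (Bertsekas, 2011), and Patrascu and Necoara (2018) gave finite error bounds for proximal steps followed by projections. For the related proximal SGD, worst-case last-iterate bounds are now very precise (Vaidyan et al., 2026; Condat and Richtárik, 2026). These results measure noise by its total size, so they do not say what a given constraint contributes.

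**Conic Geometry.** The tangent cone $K$ is the closure of $\{\tau(\theta-\theta_*):\tau\ge0,\ \theta\in C\}$. Its polar is $K^\circ=\{n:\langle n,x\rangle\le0\text{ for all }x\in K\}$. For $\xi\sim\mathcal N(0,I)$, the conic Steiner formula states that
$$|P_K\xi|^2\ \text{ is a mixture of }\chi^2_0,\dots,\chi^2_p\text{ laws with weights }v_0,\dots,v_p\tag{4}$$
(McCoy and Tropp, 2014, Corollary 3.2). The denominator of (2) is their conic Wills functional.

The statistical dimension is $d_K(1)=\mathbb E|P_K\xi|^2$ (Amelunxen et al., 2014). It governs constrained denoising (Chandrasekaran and Jordan, 2013; Oymak and Hassibi, 2016) and full-batch projected gradient descent (Oymak et al., 2018). Being the mean of an exponential family, $d_K(m)$ is nondecreasing. It tends to $\dim\operatorname{span}K$ as $m\to\infty$.

## 3 An Effective Dimension for the Algorithm

For a random vector $Z$, write $\|Z\|=(\mathbb E|Z|^2)^{1/2}$ and $\operatorname{Var}Z=\|Z-\mathbb EZ\|^2$. The symbols $\lesssim$ and $\asymp$ hide absolute constants. Let $g_t=-\nabla f_t(\theta_*)$ be the gradient noise, and let $g$ be a copy of it.

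Call a square-integrable $\Delta$, defined jointly with $g$, a *substitute* for $g$ if $g-\Delta\in K^\circ$ almost surely. A substitute is what remains of the noise after the constraint has absorbed a normal component. For real $m\ge1$, set
$$\mathcal E_g(m)=\inf_\Delta\Big\{|\mathbb E\Delta|^2+\frac{\operatorname{Var}\Delta}{m}\Big\}=\inf_\Delta\Big\{\Big(1-\frac1m\Big)|\mathbb E\Delta|^2+\frac{\|\Delta\|^2}{m}\Big\}.\tag{5}$$
Replacing $\Delta$ by $\mathbb E[\Delta\mid g]$ shows that functions of $g$ suffice. We drop the subscript when it is clear.

By definition, $\mathcal E(1)=\mathbb E|P_Kg|^2$, the function $\mathcal E(m)$ is nonincreasing, and $m\mathcal E(m)$ is nondecreasing. Optimality of $\theta_*$ gives $\mathbb Eg\in K^\circ$, so $g-\mathbb Eg$ is a substitute and $\mathcal E(m)\le G^2/m$.

**Intuition.** A projection removes variance, but it always pushes inward and so creates bias. Over $m$ steps the remaining variance averages out and the bias does not. Formula (5) is the best compromise between the two.

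**Connection to Langevin Dynamics.** Take squared loss, $\theta_*=0$, $C=K$ and a constant penalty $\rho=m-1$. Then (1) reads
$$\theta_t=\theta_{t-1}-\nabla U(\theta_{t-1})+\frac{g_t}{m},\qquad U(y)=\frac{|P_Ky|^2}{2m}+\frac{\operatorname{dist}(y,K)^2}{2}.\tag{6}$$
This is a Langevin chain for a distance-penalized objective; compare Bubeck et al. (2018). By (4), $\int e^{-U}$ is proportional to the denominator of (2). The analogy suggests (3) but does not prove it, since standard discretization bounds involve $p$. Our proof goes through (5).

**Contrast to Prior Work.** Projected stochastic gradients are known to be worse than dual averaging at producing sparse iterates and identifying active constraints (Xiao, 2010; Duchi and Ruan, 2021). Averaged projected SGD can nonetheless be asymptotically efficient under strict complementarity (Davis et al., 2024). That condition generally fails when the true parameter lies on the boundary of $C$, because then $\nabla F(\theta_*)=0$. We treat this case at finite sample sizes. We know of no earlier characterization of the error that holds for every cone, or of an earlier link between this error and intrinsic volumes.

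## 4 Theoretical Analysis

Starting points, penalties and averaging weights are deterministic, but may be chosen with full knowledge of the problem. All proofs are in the Appendix. The upper bounds hold for every closed convex $C$, while the lower bounds use the following condition.

**Assumption 1.** $C=\theta_*+K$ and $\nabla F(\theta_*)=0$.

We begin with the squared loss $f_t(\theta)=\frac12|\theta-\bar z_t|^2$, where $\bar z_t$ is the batch mean. The data may have any square-integrable law, and $\rho_t=0$ is allowed.

**Theorem 1.** *Consider the squared loss, and let $k\ge1$.*

*(a) Under Assumption 1, for all $\rho_1,\dots,\rho_k\ge0$ and every convex combination $\hat\theta$ of $P_C(\theta_0),\dots,P_C(\theta_k)$,*
$$\mathbb E|\hat\theta-\theta_*|^2\ge\tfrac1{12}\min\{\delta_0,\mathcal E(k)\}.$$

*(b) For every closed convex $C$, the schedule $\rho_t=t-1$ gives $\delta_k\le2\mathcal E(k)$.*

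Thus, unless the starting point is already more accurate, a single linear schedule is optimal within a factor of 24 for all cones, noise laws and horizons. Exponential schedules, non-monotone schedules and averaging gain at most a constant. For this loss, (1) is projected SGD with step $1/(1+\rho_t)$, so the theorem also covers that method with steps in $(0,1]$.

The next result is purely geometric. Combined with Theorem 1 and $g\sim\mathcal N(0,\sigma^2I/b)$, it gives (3).

**Theorem 2.** *For every closed convex cone $K$, every $m\ge1$ and $\xi\sim\mathcal N(0,I)$,*
$$\tfrac13\,d_K(m)\le m\,\mathcal E_\xi(m)\le\tfrac72\,d_K(m).$$

We now turn to general losses. With $\ell=0$, the next assumption consists of the smoothness and curvature conditions of Jiang and Xu.

**Assumption 2.** Each $f_t$ is $\ell$-strongly convex with $L$-Lipschitz gradient, where $0\le\ell\le L$. For some $0<\mu\le L$ and all $\theta\in C$,
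$$\langle\nabla F(\theta),\theta-\theta_*\rangle\ge F(\theta)-F(\theta_*)+\tfrac\mu2|\theta-\theta_*|^2 .$$

**Theorem 3.** *Let Assumption 2 hold, and let $\rho_t=\rho_1t^\gamma$ with $0<\gamma\le1$. Suppose $4L\le\rho_t\le\mu t/10$ for all $t\ge k_0$, and put $R_t=(L-\ell)G/\rho_t$. Then for $k\ge k_0$,*
$$\delta_k\le\frac{44}{\mu^2}\big\{\mathcal E(\rho_k/\mu)+R_k^2\big\}+\delta_{k_0}\exp\Big(-\frac{2\mu}5\sum_{k_0<t\le k}\frac1{\rho_t}\Big).$$
*If Assumption 1 also holds, then*
$$\sqrt{\delta_k}\ge\frac1{10L}\Big\{\sqrt{\mathcal E(\rho_k/L)/30}-2R_k\Big\}.$$

Such a $k_0$ exists if $\gamma<1$, or if $\gamma=1$ and $\rho_1\le\mu/10$. Since $\mathcal E(m)\le G^2/m$, the upper bound refines the order $G^2/(\mu\rho_k)$. The lower bound matches its leading term up to a factor of order $(L/\mu)^2$. The remainder $R_k^2$ is of second order in $1/\rho_k$, and it vanishes for the squared loss.

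In regression with small batches, $L/\mu$ grows with $p$. A separate argument gives absolute constants there.

**Theorem 4.** *Let $f_t(\theta)=|y_t-X_t\theta|^2/(2b)$ with $y_t=X_t\theta_*+\sigma\varepsilon_t$. Suppose $\sigma>0$, $\theta_*\in C$, $b\le p/4$, and all entries of $X_t\in\mathbb R^{b\times p}$ and $\varepsilon_t$ are independent standard normals. Put $N=kb$. Under Assumption 1, every positive schedule has*
$$\delta_k\gtrsim e^{-3N/p}\delta_0+\min\{\delta_0,\ \sigma^2d_K(k)/N\}.$$
*For every closed convex $C$ and every $N\ge3p$, some schedule has*
$$\delta_k\lesssim e^{-N/(24p)}\delta_0+\sigma^2d_K(k)/N .$$

Finally, Theorem 1(a) transfers to sets that are not cones.

**Proposition 1.** *For the squared loss, let $\hat\theta^C$ and $\hat\theta^K$ be the outputs under the constraints $C$ and $\theta_*+K$, computed from the same $\theta_0\in C$, data, schedule and weights.*

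*(a) If the two sets agree within distance $r_0$ of $\theta_*$, and $\delta_0\le r_0^2$, then*
$$\mathbb E|\hat\theta^C-\theta_*|^2\ge\mathbb E|\hat\theta^K-\theta_*|^2-k\,\mathbb E\big[|P_Kg|^2\,\mathbf 1\{|P_Kg|>r_0\}\big].$$

*(b) For any $C$ and fixed $k$, scale the noise by $\sigma\to0$ and let $\delta_0=O(\sigma^2)$. Then $\|\hat\theta^C-\hat\theta^K\|=o(\sigma)$, uniformly over schedules and weights.*

**Novelty of the Arguments.** The lower bound in Theorem 1 constructs no hard instance. It correlates the given run with a stationary run on the same data, using the fact that projection onto a cone can only increase inner products with points of that cone. Theorem 2 replaces the chain (6) by a Hamiltonian flow that preserves $e^{-U}$ exactly. This invariance is the basis of Hamiltonian Monte Carlo (Duane et al., 1987), and at $m=1$ the flow is the Gaussian rotation of Maurey and Pisier (Pisier, 1986). Here it supplies both a good substitute and a certificate that none is much better.

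## 5 Case Studies

Table 1 evaluates the effective dimension for three standard constraints. Each norm ball has the ideal radius, so that $\theta_*\neq0$ lies on its boundary. The derivations are in Appendix B.

**Table 1.** Effective dimensions up to absolute constants, with $s_k=\min\{ks,p\}$.

| Constraint and true parameter | Least squares, $d_K(1)$ | Algorithm (1), $d_K(k)$ | Reaches order $p$ at |
|---|---|---|---|
| Monotone cone, constant | $\log(1+p)$ | $\sqrt k\,\log(1+p/\sqrt k)$ | $k\asymp p^2$ |
| $\ell_1$ ball, $s$-sparse | $s\log(ep/s)$ | $s_k\log(ep/s_k)$ | $k\asymp p/s$ |
| Nuclear norm ball, $q\times q$ of rank $r$ | $rq$ | $\min\{krq,\,q^2\}$ | $k\asymp q/r$ |

**Isotonic Estimation.** Assumption 1 holds exactly here. For the Gaussian squared loss, Theorem 3 gives $\delta_k\asymp\sigma^2b^{-1}\rho_k^{-1/2}\log(1+p/\sqrt{\rho_k})$, apart from the transient term. The factor $p$ in the known bound can thus be reduced to a logarithm, but only by halving the exponent from $\gamma$ to $\gamma/2$.

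**Sparse Estimation.** Proposition 1(a) applies with $r_0$ equal to the smallest nonzero magnitude in $\theta_*$. At low noise and for $k\le p/s$, the best error from an inaccurate start is of order $(\sigma^2s/b)\log(ep/(ks))$. After the first mini-batch, the next $p/s$ batches improve only a logarithm. Beyond that point the error is of order $\sigma^2p/N$, as if there were no constraint.

**Low-Rank Estimation.** In the limit of Proposition 1(b), the best error stays of order $\min\{\delta_0,\sigma^2rq/b\}$ for all $1\le k\le q/r$.

## 6 Discussion

The improvement that a conic constraint offers this algorithm amounts to replacing $p$ by $d_K(k)$. Once the schedule is linear, the way to gain more from a fixed sample under squared loss is to use fewer and larger batches.

For that loss, the inefficiency is caused by the projection inside the loop. If it is deleted from (1) and $\rho_t=t-1$, then $\theta_k$ is the sample mean, and one final projection gives constrained least squares. Feeding projections back inflates the error by a factor of order $d_K(k)/d_K(1)$.

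Our lower bounds concern well-specified problems with conic or locally conic constraints. They do not cover data-dependent penalties, Nesterov extrapolation or nonconvex sets. Whether extrapolation lowers the effective dimension is a natural next question.

# Appendix

## A Proofs of Theoretical Results

Translate so that $\theta_*=0$, and write $x_t=P_C(\theta_t)$. Moreau's decomposition $y=P_Ky+P_{K^\circ}y$ has orthogonal terms, so
$$\langle P_Ky,u\rangle\ge\langle y,u\rangle\quad\text{for }u\in K,\text{ with equality at }u=P_Ky.\tag{7}$$
Since $P_C$ is nonexpansive and vanishes on $K^\circ$,
$$|P_Cy|\le|y-n|\quad\text{for }n\in K^\circ.\tag{8}$$

### A.1 Proof of Theorem 1

With $\alpha_t=1/(1+\rho_t)$, the iteration is $x_t=P_C\big((1-\alpha_t)x_{t-1}+\alpha_tg_t\big)$.

*Part (b).* Here $\alpha_t=1/t$. For a substitute $\Delta(g)$, (8) gives $|tx_t|\le|(t-1)x_{t-1}+\Delta(g_t)|$. By independence,
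$$\|tx_t\|^2\le\big(\|(t-1)x_{t-1}\|+|\mathbb E\Delta|\big)^2+\operatorname{Var}\Delta .$$
Induction yields $\|kx_k\|\le k|\mathbb E\Delta|+\sqrt{k\operatorname{Var}\Delta}$. Divide by $k$, square, and take the infimum over $\Delta$.

*Part (a).* Put $a=\sqrt{1-1/k}$, and extend $(g_t)$ to an i.i.d. sequence indexed by $\mathbb Z$. The maps $u\mapsto P_K(au+g_t)$ are $a$-Lipschitz. Starting from $0$ at time $-n$ and letting $n\to\infty$ therefore gives, as an $L^2$ limit, a stationary sequence
$$u_t=P_K(au_{t-1}+g_t)$$
in which $u_t$ depends only on $(g_i)_{i\le t}$.

Let $V=\|u_0\|$, $D=\mathbb E\langle g_1,u_1\rangle$ and $\Delta=u_1-au_0$. Then $\Delta$ is a substitute for $g_1$. If $V=0$, then $\mathcal E(k)=0$ and there is nothing to prove, so assume $V>0$. The equality case of (7) gives $D=\mathbb E\langle\Delta,u_1\rangle$. Expanding $\|u_1-\Delta\|^2=a^2V^2$ gives
$$2D=V^2/k+\|\Delta\|^2 .$$
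Also $a|\mathbb E\Delta|\le a(1-a)V\le V/(2k)$, because $2a\le1+a$. The second form of (5) now shows that
$$\mathcal E(k)\le\frac{V^2}{4k^2}+\frac{\|\Delta\|^2}{k}\le\frac{2D^2}{V^2}.\tag{9}$$

We next compare the two runs. Both lie in $K$ and $\mathbb Eg=0$, so (7) gives
$$\mathbb E\langle x_t,u_{i+1}\rangle\ge a\,\mathbb E\langle x_t,u_i\rangle\qquad(i\ge t),\tag{10}$$
$$\mathbb E\langle x_t,u_t\rangle\ge(1-\alpha_t)\,\mathbb E\langle x_{t-1},u_t\rangle+\alpha_tD.\tag{11}$$
At $i=t=0$, (10) and stationarity imply $\langle x_0,\mathbb Eu_0\rangle\ge0$.

Let $\Pi_t=\prod_{i=1}^t(1-\alpha_i)$. Induction using (10) and (11) gives $\mathbb E\langle x_t,u_t\rangle\ge a^{t-1}(1-\Pi_t)D$ for $t\ge1$. Applying (10) again,
$$\mathbb E\langle x_t,u_k\rangle\ge a^{k-1}(1-\Pi_t)D\ge e^{-1/2}(1-\Pi_t)D\qquad(0\le t\le k).$$
Repeated use of (7) with $u=x_0$ also gives $\mathbb E\langle x_t,x_0\rangle\ge\Pi_t\delta_0$.

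Write $\hat\theta=\sum_tc_tx_t$ and $\Pi=\sum_tc_t\Pi_t\in[0,1]$. Average the last two inequalities with weights $c_t$, then apply Cauchy–Schwarz and (9):
$$\|\hat\theta\|\ge(1-\Pi)\sqrt{\mathcal E(k)/(2e)},\qquad\|\hat\theta\|\ge\Pi\sqrt{\delta_0}.$$
Hence $(1+\sqrt{2e})\|\hat\theta\|\ge\min\{\delta_0,\mathcal E(k)\}^{1/2}$. Finally, $(1+\sqrt{2e})^2<12$. ∎

### A.2 Proof of Theorem 2

Write $d=d_K(m)$ and $\beta=1-1/m$. The potential in (6) has gradient
$$\nabla U(y)=\tfrac1mP_Ky+P_{K^\circ}y=y-\beta P_Ky .$$
Let $Y_0$ be independent of $\xi$ with density proportional to $e^{-U}$. This is the standard normal law tilted by $e^{\beta|P_Ky|^2/2}$. We have $\mathbb Ee^{\beta\chi_j^2/2}=m^{j/2}$ and $\mathbb E\chi_j^2e^{\beta\chi_j^2/2}=jm^{j/2+1}$, so (4) gives
$$\|P_KY_0\|^2=md .$$

The map $P_K$ is the 1-Lipschitz gradient of the convex function $|P_Ky|^2/2$. Its Jacobian $J$ thus exists almost everywhere, is symmetric, and satisfies $0\preceq J\preceq I$. Integration by parts gives
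$$\mathbb E\operatorname{tr}J(Y_0)^2\le\mathbb E\operatorname{tr}J(Y_0)=\mathbb E\langle\nabla U(Y_0),P_KY_0\rangle=d .$$

Solve $\ddot Y_s=-\nabla U(Y_s)$ with $\dot Y_0=\xi$. The flow is globally defined because $\nabla U$ is Lipschitz. It preserves the energy $U(Y)+|\dot Y|^2/2$. It also preserves Lebesgue measure, by Liouville's theorem for mollifications of $U$ and passage to the limit. Therefore $(Y_s,\dot Y_s)$ has the law of $(Y_0,\xi)$ for every $s$.

The path $Z_s=P_KY_s$ is locally Lipschitz. For each $s$ we have $\dot Z_s=J(Y_s)\dot Y_s$ almost surely, since $Y_s$ has a density. It follows that
$$\|Z_s\|^2=md,\qquad\mathbb E\dot Z_s=0,\qquad\|\dot Z_s\|^2\le d.\tag{12}$$
Since $\ddot Y+Y=\beta Z$, the derivative of $\dot Y_s\cos s+Y_s\sin s$ is $\beta Z_s\cos s$. Thus, for every $\tau$,
$$\xi=\dot Y_\tau\cos\tau+Y_\tau\sin\tau-\beta\int_0^\tau Z_s\cos s\,ds.\tag{13}$$

*Lower bound.* Take $\tau=1$ and pair (13) with $Z_1$. We have $\mathbb E\langle\dot Y_1,Z_1\rangle=0$, $\mathbb E\langle Y_1,Z_1\rangle=md$ and $\mathbb E\langle Z_s,Z_1\rangle\le md$. Hence
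$$\mathbb E\langle\xi,Z_1\rangle\ge(1-\beta)\,md\sin1=d\sin1 .$$
A substitute $\Delta(\xi)$ is independent of $Z_0$, and $\langle\xi,Z_1\rangle\le\langle\Delta,Z_1\rangle$ because $Z_1\in K$. By (12), $\|Z_1-Z_0\|\le\sqrt d$. Therefore
$$d\sin1\le\langle\mathbb E\Delta,\mathbb EZ_1\rangle+\mathbb E\langle\Delta-\mathbb E\Delta,Z_1-Z_0\rangle\le\sqrt d\,\big(\sqrt m\,|\mathbb E\Delta|+\sqrt{\operatorname{Var}\Delta}\big).$$
Squaring gives $m\mathcal E_\xi(m)\ge\frac12d\sin^21\ge d/3$.

*Upper bound.* Take $\tau=\pi$ in (13) and integrate by parts. Separately, integrate the equation of motion over $[0,\pi]$. The results are
$$\xi=-\dot Y_\pi+\beta\int_0^\pi\dot Z_s\sin s\,ds,\qquad\xi=\dot Y_\pi+\int_0^\pi\Big(\frac{Z_s}m+P_{K^\circ}Y_s\Big)ds .$$
Their average shows that $\Delta=A/m+\beta B$ is a substitute for $\xi$, where
$$A=\frac12\int_0^\pi Z_s\,ds,\qquad B=\frac12\int_0^\pi\dot Z_s\sin s\,ds .$$
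By (12), $\|A\|^2\le\pi^2md/4$, $\mathbb EB=0$ and $\|B\|^2\le d$. Since variance is convex and $1/m+\beta=1$,
$$m|\mathbb E\Delta|^2+\operatorname{Var}\Delta\le\frac{|\mathbb EA|^2+\operatorname{Var}A}{m}+\beta\operatorname{Var}B\le\Big(\frac{\pi^2}4+1\Big)d\le\frac72\,d.\qquad∎$$

### A.3 Proof of Theorem 3

We begin with a lemma that is also needed for Theorem 4.

**Lemma 1.** *Let $x_j\in K$ and $x_t=P_K(x_{t-1}-w_t+\eta_t)$ for $j<t\le k$, with all vectors square-integrable. Let $\eta_t$ be independent of $x_{t-1}$, and let each $g_t$ be a copy of a centered vector $g$. Suppose that, for constants $a_t\ge0$ and $\kappa_t>0$,*
$$|w_t|^2\le\langle w_t,x_{t-1}\rangle,\qquad|\mathbb E[w_t\mid x_{t-1}]|\le a_t|x_{t-1}|,\qquad\mathbb E[\eta_t\mid g_t]=\kappa_tg_t .$$
*Then $\|x_t\|\ge(1-a_t)\|x_{t-1}\|$. If also $\sum a_t\le1/2$, then $(\sum\kappa_t)^2\,\mathcal E_g(k-j)\le30\|x_k\|^2$.*

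*Proof.* By (7), $\mathbb E\langle x_t,x_{t-1}\rangle\ge(1-a_t)\|x_{t-1}\|^2$. This gives the first claim, and also
$$\|x_t-x_{t-1}\|^2\le\|x_t\|^2-\|x_{t-1}\|^2+2a_t\|x_{t-1}\|^2 .$$
Let $\epsilon=\|x_k\|$. Since $\prod(1-a_t)\ge1/2$, every $\|x_t\|$ is at most $2\epsilon$. Consequently $\sum\|x_t-x_{t-1}\|^2\le5\epsilon^2$, $\sum\|w_t\|^2\le2\epsilon^2$ and $\sum|\mathbb Ew_t|\le\epsilon$. The vectors $\Delta_t=x_t-x_{t-1}+w_t$ therefore satisfy
$$\eta_t-\Delta_t\in K^\circ,\qquad\sum\|\Delta_t\|^2\le14\epsilon^2,\qquad\Big|\sum\mathbb E\Delta_t\Big|\le4\epsilon .$$
Define $\phi_t$ by $\phi_t(g_t)=\mathbb E[\Delta_t\mid g_t]$. Then $\sum\phi_t(g)$ is a substitute for $(\sum\kappa_t)g$. Its mean has squared norm at most $16\epsilon^2$, and its second moment is at most $14(k-j)\epsilon^2$. Inserting these in (5) proves the second claim. ∎

*Decomposition of a step.* Put $h_t(x)=f_t(x)-f_t(0)+\langle g_t,x\rangle$, $Q_t=\operatorname{prox}_{h_t/\rho_t}$ and $\alpha_t=1/(\rho_t+L)$. Then $\theta_t=Q_t(x_{t-1}+g_t/\rho_t)$. The map
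$$x\mapsto(\rho_t+L)Q_t(x)-\rho_tx=LQ_t(x)-\nabla h_t(Q_t(x))$$
is $(L-\ell)$-Lipschitz. Hence
$$\theta_t=Q_t(x_{t-1})+\alpha_t(g_t+r_t),\qquad\|r_t\|\le R_t.\tag{14}$$

For $w=x-Q_t(x)$ we have $\rho_tw=\nabla h_t(x-w)$. Since $\nabla h_t(0)=0$, cocoercivity gives $\rho_t|w|^2\le L\langle w,x-w\rangle$. Smoothness and convexity give
$$h_t(x)\le h_t(x-w)+(\rho_t+L/2)|w|^2\le\rho_t\langle w,x\rangle+\tfrac L2|w|^2 .$$
Together these imply
$$|w|^2\le\alpha_tL\langle w,x\rangle,\qquad\langle w,x\rangle\ge\alpha_th_t(x).\tag{15}$$

For $x\in C$, Assumption 2 says that $\tau\mapsto\{F(\tau x)-F(0)\}/\tau$ has derivative at least $\mu|x|^2/2$ on $(0,1]$. Integrating gives $\mathbb Eh_t(x)\ge\mu|x|^2/2$.

*Upper bound.* Fix $t>k_0$ and a substitute $\Delta(g)$. Write $x=x_{t-1}$, $\alpha=\alpha_t$ and $\Delta'=\Delta(g_t)+r_t$. By (8) and (14),
$$|x_t|^2\le|x|^2-2\langle w,x\rangle+2|w|^2+2\alpha\langle x,\Delta'\rangle+2\alpha^2|\Delta'|^2 .$$
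Take expectations, using (15) and $\alpha L\le1/5$:
$$\delta_t\le(1-\tfrac45\alpha\mu)\delta_{t-1}+2\alpha\sqrt{\delta_{t-1}}\,(|\mathbb E\Delta|+R_t)+4\alpha^2(\|\Delta\|^2+R_t^2).$$
The middle term is at most $\frac3{10}\alpha\mu\delta_{t-1}+\frac{20\alpha}{3\mu}(|\mathbb E\Delta|^2+R_t^2)$. Both $|\mathbb E\Delta|^2$ and $\alpha\mu\|\Delta\|^2$ are at most the objective in (5) with $m=\rho_t/\mu$. Setting $B_t=\mathcal E(\rho_t/\mu)+R_t^2$, we obtain
$$\delta_t\le(1-\alpha\mu/2)\delta_{t-1}+11\alpha B_t/\mu .$$

Because $m\mathcal E(m)$ is nondecreasing, $B_{t-1}\le(1-1/t)^{-2}B_t$. Since $\alpha\mu\ge8/t$, it follows that $(1-\alpha\mu/2)B_{t-1}\le(1-\alpha\mu/4)B_t$. Induction now gives
$$\delta_k\le44B_k/\mu^2+\delta_{k_0}\prod_{k_0<t\le k}(1-\alpha_t\mu/2).$$
The stated bound follows from $\alpha_t\ge4/(5\rho_t)$.

*Lower bound.* Let $m=\lfloor\rho_k/(4L)\rfloor$ and $j=k-m$. Then $\rho_k/(8L)\le m\le k/40$, so $\rho_k/2\le\rho_t\le\rho_k$ for $j<t\le k$. Summing over this window,
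$$\frac1{10L}\le\sum\alpha_t\le\frac1{2L}.$$
Define $\tilde x_j=x_j$ and $\tilde x_t=P_K(Q_t(\tilde x_{t-1})+\alpha_tg_t)$. By (15), Lemma 1 applies to $\tilde x$ with $a_t=\alpha_tL$ and $\kappa_t=\alpha_t$. Nonexpansiveness and (14) give $\|x_k-\tilde x_k\|\le2R_k\sum\alpha_t$. Therefore
$$\|x_k\|\ge\Big(\sum\alpha_t\Big)\Big\{\sqrt{\mathcal E(m)/30}-2R_k\Big\}.$$
If the term in braces is negative, the claim is trivial. Otherwise it follows from $\sum\alpha_t\ge1/(10L)$ and $\mathcal E(m)\ge\mathcal E(\rho_k/L)$. ∎

### A.4 Proof of Theorem 4

Drop the index on $X_t$ and $\varepsilon_t$, and put $c=b\rho_t$. The step is $\theta_t=x_{t-1}-Hx_{t-1}+\eta$, where
$$H=X^\top(XX^\top+cI)^{-1}X,\qquad\eta=\sigma X^\top(XX^\top+cI)^{-1}\varepsilon .$$
Here $0\preceq H\preceq I$. Let $\lambda$ be a uniformly chosen eigenvalue of $XX^\top$. The Wishart moment formulas give $\mathbb E\lambda=p$ and $\mathbb E\lambda^{-1}=1/(p-b-1)\le2/p$. By rotation invariance, $\mathbb EH=a_tI$ with $a_t=(b/p)\,\mathbb E[\lambda/(\lambda+c)]$. Jensen's inequality, in $1/\lambda$ and in $\lambda$, gives
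$$\frac{b}{2(p+c)}\le a_t\le\frac b{p+c}\le\frac14 .$$

In an eigenbasis of $XX^\top$, $|\eta|^2=\sigma^2\sum_i\lambda_i(\lambda_i+c)^{-2}\varepsilon_i^2$. Comparing the $\ell_1$ and $\ell_2$ norms and using Jensen's inequality again,
$$\mathbb E|\eta|\ge\sigma\sqrt{\frac{2b}\pi}\;\mathbb E\frac{\sqrt\lambda}{\lambda+c}\ge\frac{\sigma\sqrt{2b/\pi}}{\sqrt p+c\sqrt{2/p}}\ge\sigma a_t\sqrt{\frac p{\pi b}} .$$
In the other direction,
$$\|\eta\|^2\le\sigma^2b\min\{p/c^2,\,2/p\}\le32\sigma^2a_t^2p/b .$$

The law of $\eta$ is rotation invariant, so $\omega=\eta/|\eta|$ is uniform on the sphere and independent of $|\eta|$. Write a standard normal vector as $\xi=\chi\omega$, with $\chi$ independent of $\omega$. Multiplying substitutes for $\omega$ by $\chi$ gives $\mathcal E_\xi\le p\,\mathcal E_\omega$. Conditioning substitutes for $\xi$ on $\omega$ gives $(\mathbb E\chi)^2\mathcal E_\omega\le\mathcal E_\xi$. As $(\mathbb E\chi)^2\ge2p/\pi$, Theorem 2 yields
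$$\mathcal E_\omega(m)\asymp d_K(m)/(pm).\tag{16}$$

*Lower bound.* Apply Lemma 1 with $w_t=Hx_{t-1}$, $g=\omega$ and $\kappa_t=\mathbb E|\eta|$. Its first claim gives
$$\delta_k\ge\delta_0\prod_{t\le k}(1-a_t)^2\ge e^{-3N/p}\delta_0 .$$
If $\sum_{t\le k}a_t\le1/2$, the same product gives $\delta_k\ge\delta_0/4$. Otherwise, some final window $j<t\le k$ has $1/4\le\sum a_t\le1/2$. The second claim and (16) then give
$$30\,\delta_k\ge\frac{\sigma^2p}{16\pi b}\,\mathcal E_\omega(k)\gtrsim\frac{\sigma^2d_K(k)}{N}.$$

*Upper bound.* For a substitute $\Delta(\omega)$, put $W=|\eta|\Delta(\omega)$, $x=x_{t-1}$ and $w=Hx$. By (8), $|x_t|\le|x-w+W|$. Use $|W-w|^2\le\frac32|w|^2+3|W|^2$ and $|w|^2\le\langle w,x\rangle$ to get
$$\delta_t\le(1-a_t/2)\delta_{t-1}+2\sqrt{\delta_{t-1}}\,\|\eta\|\,|\mathbb E\Delta|+3\|\eta\|^2\|\Delta\|^2 .$$
Young's inequality and minimization over $\Delta$ give
$$\delta_t\le(1-a_t/4)\delta_{t-1}+7\|\eta\|^2\,\mathcal E_\omega(1/a_t)/a_t .$$

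As $\rho_t$ varies, $a_t$ takes every value in $(0,b/p)$. We use a two-phase schedule as in Stich (2019):
$$a_t=8/n_t,\qquad n_t=16p/b+(t-\lfloor k/2\rfloor)_+ .$$
Since $N\ge3p$, we have $1/a_t\le k$. By (16) and the monotonicity of $d_K$,
$$\delta_t\le(1-2/n_t)\delta_{t-1}+M/n_t^2,\qquad M\lesssim\sigma^2d_K(k)/b .$$
Because $n_{t-1}\ge n_t-1$, induction gives $\delta_k\le\delta_0\prod_{t\le k}(1-2/n_t)+M/n_k$. Finally, $n_k\ge k/2$, and the first $\lfloor k/2\rfloor\ge k/3$ factors have product at most $e^{-N/(24p)}$. ∎

### A.5 Proof of Proposition 1

(a) The function $|P_Ky|=\operatorname{dist}(y,K^\circ)$ is convex. Hence all iterates of the run on $K$ have norm at most $M=\max\{|x_0|,|P_Kg_1|,\dots,|P_Kg_k|\}$. If $M\le r_0$, they lie in $C\subset K$, and the two runs coincide. The remaining event contributes at most $\mathbb E[M^2\mathbf 1\{M>r_0\}]$ to $\mathbb E|\hat\theta^K|^2$, and this is bounded by the stated remainder.

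(b) Let $\psi(R)=\sup_{|y|\le R}|P_Cy-P_Ky|\le2R$. The directional derivative of $P_C$ at $0$ is $P_K$ (Zarantonello, 1971). Both maps are nonexpansive, so compactness of the unit ball gives $\psi(R)=o(R)$ as $R\to0$. The two runs differ by at most $k\,\psi(\max\{|x_0|,|g_1|,\dots,|g_k|\})$, which involves neither the schedule nor the weights. Dominated convergence finishes the proof. ∎

## B Derivation of the Effective Dimensions

### B.1 Monotone Cone

For $K=\{\theta:\theta_{(1)}\le\dots\le\theta_{(p)}\}$, where $\theta_{(i)}$ is the $i$th coordinate, Miles (1959) showed that
$$\sum_jv_j\lambda^j=\lambda(\lambda+1)\cdots(\lambda+p-1)/p!\,.$$
Logarithmic differentiation at $\lambda=\sqrt m$ gives $d_K(m)=\sum_{i=0}^{p-1}\lambda/(\lambda+i)$. This lies between $\lambda\log(1+p/\lambda)$ and twice that value.

### B.2 Norm Balls

For both norms, $K^\circ=\{\tau(u_0+u):\tau\ge0,\ u\in B\}$. Here $u_0$ lies in a subspace $T$, and $B\subset T^\perp$ is compact, convex and symmetric (Chandrasekaran et al., 2012).

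- For the $\ell_1$ norm, $\dim T=|u_0|^2=s$ and $B=[-1,1]^{p-s}$.
- For the nuclear norm, $\dim T=r(2q-r)$ and $|u_0|^2=r$, and $B$ is the unit operator norm ball of $(q-r)\times(q-r)$ matrices.

Let $\xi_\perp$ be the component of $\xi$ in $T^\perp$. We claim that
$$m\mathcal E_\xi(m)\asymp\Psi(m):=\dim T+\inf_{\tau\ge0}\big\{m\tau^2|u_0|^2+\mathbb E\operatorname{dist}(\xi_\perp,\tau B)^2\big\}.$$
At $m=1$ this is the usual recipe for the statistical dimension (Amelunxen et al., 2014). The substitute $\xi-\tau u_0-P_{\tau B}\xi_\perp$ has mean $-\tau u_0$, which proves $m\mathcal E_\xi(m)\le\Psi(m)$.

Conversely, every substitute has the form $\Delta=\xi-S(u_0+u)$ with random $S\ge0$ and $u\in B$. Let $M=m|\mathbb E\Delta|^2+\operatorname{Var}\Delta\ge\|\Delta\|^2$, and take $\tau=2\mathbb ES$. We bound the three terms of $\Psi$ by multiples of $M$.

1. Within $T$, the vectors $\Delta$ and $\xi$ differ only by a nonpositive shift along $u_0$. Hence $M\ge\dim T-\frac12\ge\frac12\dim T$.
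2. The $T$-component of $\mathbb E\Delta$ gives $M\ge m\tau^2|u_0|^2/4$.
3. Let $h=\operatorname{dist}(\xi_\perp,\tau B)$. The event $\{S\le\tau\}$ has probability at least $1/2$, and on it $|\Delta|\ge h$. The Gaussian Poincaré inequality gives $\operatorname{Var}h\le1$. Thus $\sqrt M\ge\mathbb Eh/\sqrt2-1$, and $\mathbb Eh^2\lesssim M$ because $M\ge1/2$.

This proves the claim, and Theorem 2 gives $d_K\asymp\Psi$.

*The $\ell_1$ ball.* The expected squared distance is $(p-s)\,\mathbb E(|\xi_1|-\tau)_+^2$, and
$$e^{-\tau^2}\lesssim\mathbb E(|\xi_1|-\tau)_+^2\le e^{-\tau^2/2}.$$
Hence $\Psi(m)\asymp s+\inf_{v\ge0}\{msv+pe^{-v}\}\asymp s_m\log(ep/s_m)$.

*The nuclear norm ball.* Taking $\tau=0$ gives $\Psi\le q^2$. The operator norm of $\xi_\perp$ has mean at most $2\sqrt q$ by Gordon's inequality, and variance at most $1$. So $\tau=2\sqrt q$ gives $\Psi\le2rq+4mrq+q$.

For the reverse bound, if $r\ge q/2$, then $\dim T\ge q^2/2$. Suppose $r<q/2$. If $\tau\ge\frac12\sqrt{q-r}$, then $m\tau^2r\ge mrq/8$. Otherwise,
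$$\|\operatorname{dist}(\xi_\perp,\tau B)\|\ge(q-r)-\tau\sqrt{q-r}\ge q/4 .$$
Thus $\Psi(m)\asymp\min\{mrq,q^2\}$. ∎
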